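# The Optimal Margin of Support Correlation Filters with Convex Labels Is Determined by a Hilbert Perimeter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A support correlation filter is a support vector machine (SVM) trained on all translates of one image. Shifts in a set $K$ are positive, shifts outside a larger set $L$ are negative, and the others are ignored. The features, the kernel and the two sets are usually chosen by experiment. In this paper, we determine how large the margin can be. For any planar convex bodies $K\subset\operatorname{int}L$, the largest hard margin over all unit-norm representations with a translation-invariant kernel is within absolute constant factors of $1/(1+P)$. Here $P$ is the perimeter of $K$ in the Hilbert metric of $L$. No smoothness or symmetry is assumed, and the response on the ignored shifts is unrestricted. In addition, we show that the least norm of a filter that exactly reproduces a nonnegative confidence map for the same labels is of order $1+P+A$, where $A$ is the Hilbert area of $K$. For an ignored band of relative width $\varepsilon$, circular labels give the worst optimal margin, of order $\sqrt\varepsilon$, and box labels give the best, of order $1/\log(1/\varepsilon)$.

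## I. Introduction

Dense sampling lets a tracker learn from every translate of its target at once. It also creates a difficult classification problem, because positive and negative examples are copies of one image that may differ by a very small shift.

Zuo *et al.* [1] train an SVM on these translates and call it a support correlation filter (SCF). They label shifts by two thresholds on a confidence map and discard the ambiguous shifts in between. They tune the thresholds, and they compare features, kernels, and the SVM against regression. Their experiments raise a basic question. How well can translates be separated when the representation is as good as possible?

In this paper, we answer this question, up to absolute constants, for all convex labels in the plane. The answer comes from projective geometry. The non-negative region $L$ carries its Hilbert metric, and the optimal margin is governed by the length of the boundary of the positive region $K$ in that metric.

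We obtain three results. First, the optimal hard margin is of order $1/(1+P)$, where $P$ is this length. Position-dependent templates and features cannot improve it. Second, exact regression onto a nonnegative confidence map also pays for the Hilbert area of $K$. This identifies the labels for which the SVM has an advantage that no choice of features removes. Third, circular and overlap-based labels both have the worst possible dependence on the width of the ignored band.

The main difficulty is the ignored band. The response may be very large there and may have either sign, so a proof that the margin is small must avoid the band altogether. We construct a random rational curve with one real arc inside $K$ and another outside $L$. We then compare the two arcs by an oscillatory integral estimate whose constant does not depend on the degree of the curve.

## II. Related Work and Problem Context

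### A. Correlation filters and label assignment

Regression filters [2], [3] fit a prescribed response to all shifts. Max-margin filters [1], [4] impose inequalities instead. Labels with an ignored band are also standard in detection, where the thresholds apply to box overlap [5]. In [1] and [5] the thresholds are empirical parameters.

### B. Optimal margins and Fourier norms

The best margin of a sign pattern over all embeddings is studied under the name *margin complexity*. It is equivalent to discrepancy in communication complexity [6]. The closest earlier result is that of Forster *et al.* [7], who show that thresholds on $n$ ordered points have optimal margin of order $1/\log n$. This is essentially the one-dimensional case of our problem. We know of no earlier result for general planar convex pairs.

Prescribing the values of the response, and not only its signs, leads to Lebesgue constants and de la Vallée Poussin kernels. The square-root rate for discs and the squared-logarithm rate for polygons are classical there [8], [9]. Hardy-type inequalities on convex domains, with weights given by Macbeath regions, are studied by Bampouras [10] and by Bampouras and Perfekt [11]. Those inequalities require a function to vanish outside the domain, whereas an SVM only fixes its sign.

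### C. Tools

We use standard facts on the Funk and Hilbert metrics [12]. Lemma 1 is a form of the Crofton formula and polar duality in these geometries; see [13], [14]. The use of Macbeath regions as metric balls follows [15], [16]. The area lower bound adapts the classical proof of Hardy's inequality for nonnegative coefficients.

Our test measures are truncated Hilbert transforms along curves [17]. Bounds for rational phases that depend on the degree appear in [18]. The new ingredients here are the choice of curves, the degree-free averaged estimate, and the two-sided comparison of the margin with $P$.

## III. Optimal Support Correlation Filtering

We first formulate the problem, and then state the results for SVMs, regression filters and pixel grids. All proofs are in the Appendix. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

### A. Problem formulation

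A *representation* is a continuous map $\phi$ from $\mathbb R^2$ to a real Hilbert space such that
$$\langle\phi(p),\phi(q)\rangle=k(p-q),\qquad k(0)=1 .$$
The vector $\phi(p)$ describes the image translated by $p$. This is the continuous form of a circulant kernel matrix. It covers raw pixels, multi-channel features and the kernels of [1], after normalization.

**Class labels.** Let $K$ and $L$ be convex bodies, that is, compact convex sets with nonempty interior, and let $K\subset\operatorname{int}L$. The hard margin with the best bias, maximized over representations, is
$$\gamma(K,L)=\sup_{\phi}\ \sup_{\|w\|\le1}\ \frac12\Big(\inf_{p\in K}\langle w,\phi(p)\rangle-\sup_{p\notin L}\langle w,\phi(p)\rangle\Big).\tag{1}$$

**Hilbert perimeter and area.** For $x\in\operatorname{int}L$ and $v\ne0$, define $s_\pm>0$ by $x\pm s_\pm v\in\partial L$. The Hilbert norm is $H_x(v)=\frac12(1/s_++1/s_-)$. Let $M_x=(L-x)\cap(x-L)$ be the centered Macbeath region, and let $x(s)$ parametrize $\partial K$ by arc length. Put
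$$P(K,L)=\oint H_{x(s)}(x'(s))\,ds,\qquad A(K,L)=\int_K\frac{dx}{|M_x|}.$$
The quantity $A$ agrees with the usual notions of Hilbert area up to absolute factors.

### B. Optimal margin

**Theorem 1.** *For all planar convex bodies $K\subset\operatorname{int}L$,*
$$\gamma(K,L)\asymp\frac1{1+P(K,L)} .$$
*The upper bound does not require translation invariance. Let $p\mapsto w_p$ and $q\mapsto\phi_q$ be measurable maps from $\mathbb R^2$ to the unit ball of a separable Hilbert space, and let $b_p\in\mathbb R$. Suppose that $\langle w_p,\phi_q\rangle+b_p$ is at least $\gamma$ whenever $q-p\in K$, and at most $-\gamma$ whenever $q-p\notin L$. Then $\gamma\lesssim1/(1+P(K,L))$.*

Since $P$ is a projective invariant, a projective map that keeps $L$ bounded changes the optimal margin by at most an absolute factor.

### C. Comparison with regression filters

A *confidence map* for $(K,L)$ is a nonnegative function that is at least $1$ on $K$ and vanishes outside $L$. Let $R(K,L)$ be the infimum of $\|w\|$ over all $\phi$ and $w$ for which $\langle w,\phi(\cdot)\rangle$ is a confidence map. Such a filter certifies the margin $1/(2\|w\|)$, so $R$ should be compared with $1/\gamma$.

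**Theorem 2.** *For all planar convex bodies $K\subset\operatorname{int}L$,*
$$R(K,L)\asymp1+P(K,L)+A(K,L).$$

Thus, when both methods use their best representations, the SVM gains a factor of order $1+A/(1+P)$.

### D. Pixel grids

Identify the cyclic shifts of an $n\times n$ image with $\mathbb Z^2\cap[-n/2,n/2)^2$. Define $\gamma_n(K,L)$ as in (1), with the group $\mathbb Z_n^2$ in place of $\mathbb R^2$. Let $Q=[-1,1]^2$.

**Proposition 1.** *Let $n>4$ and $K\subset\operatorname{int}L\subset[-n/4,n/4]^2$. Let $K^-$ be a convex body with $K^-+Q\subset K$. Then*
$$\frac1{1+P(K,L)}\lesssim\gamma_n(K,L)\lesssim\frac1{1+P(K^-,L+Q)} .$$
*The value $\gamma_n$ is attained by a single-channel image with the linear kernel.*

So Theorem 1 holds on the grid, up to moving the label boundaries by one pixel.

## IV. Evaluation of Labeling Schemes

### A. Circular and box labels

Let $L$ be a centered disc or box and $K=rL$. Put $\varepsilon=1-r$, and assume $\varepsilon\le1/2$ in the table. In the unit disc, $|M_x|\asymp(1-|x|)^{3/2}$. In $[-1,1]^2$, $|M_x|=4(1-|x_1|)(1-|x_2|)$. Direct integration and Theorems 1 and 2 give the following values.

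| Labels | $P$ | order of $1/\gamma$ | order of $R$ |
|---|---|---|---|
| Discs | $2\pi r/\sqrt{1-r^2}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |
| Boxes | $4\log\frac{1+r}{1-r}$ | $\log(1/\varepsilon)$ | $\log^2(1/\varepsilon)$ |

The experiments in [1] threshold a Gaussian map at $\theta_l<\theta_u$. With the peak normalized to $1$, this gives discs with $r^2=\log\theta_u/\log\theta_l$. Hence, for all $0<\theta_l<\theta_u<1$,
$$\gamma\asymp\sqrt{\frac{\log(\theta_u/\theta_l)}{\log(1/\theta_l)}} .$$
For these labels, the SVM gains only a constant factor over the best confidence map. For boxes, the gain is unbounded.

### B. Best and worst shapes

**Corollary 1.** *If $K$ is a planar convex body and $L=K+\varepsilon(K-K)$ with $0<\varepsilon\le1/2$, then*
$$\sqrt\varepsilon\lesssim\gamma(K,L)\lesssim1/\log(1/\varepsilon).$$
*Discs attain the first order and boxes attain the second.*

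### C. Overlap labels

Two unit squares displaced by $p\in[-1,1]^2$ have intersection area $o=(1-|p_1|)(1-|p_2|)$ and overlap ratio $o/(2-o)$. Since $\log o$ is concave, the thresholds $\theta$ and $\theta+\varepsilon$ define convex bodies $L$ and $K$.

Fix $\theta\in(0,1)$ and let $\varepsilon\to0$. The two boundaries contain arcs of positive curvature at distance $O(\varepsilon)$. Tangents to $K$ along these arcs leave $L$ within distance $O(\sqrt\varepsilon)$, so $P\gtrsim\varepsilon^{-1/2}$. The band has width $\gtrsim\varepsilon$ everywhere, so Corollary 1 gives the converse. Therefore $\gamma\asymp\sqrt\varepsilon$, with constants depending on $\theta$.

## V. Conclusions

For convex labels in the plane, the Hilbert perimeter determines the best margin available to a densely sampled classifier. Exact regression onto a confidence map pays for the Hilbert area as well. These results concern the separation of translates under the best representation. They do not predict tracking accuracy when the appearance of the target changes.

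## Appendix: Margin Analysis

### A. Preliminaries

Let $\mathbb D$ be the unit disc, $u_\theta=(\cos\theta,\sin\theta)$ and $\tau_\theta=u_{\theta+\pi/2}$. Write $h_K,h_L$ for support functions. The quantities $\gamma,P,A,R$ are affine invariants. By John's theorem we may therefore assume, when convenient, that
$$\mathbb D\subset K\subset2\mathbb D.\tag{2}$$

For $x,y\in\operatorname{int}L$, put
$$\ell_\theta(x)=h_L(u_\theta)-\langle x,u_\theta\rangle,\qquad F(x,y)=\max_\theta\log\frac{\ell_\theta(x)}{\ell_\theta(y)} .$$
We use the following standard facts about the Funk distance $F$ [12].

- It is nonnegative, satisfies the triangle inequality, and is additive along directed segments.
- The maximum is attained at an outer normal of $L$ at the point where the ray from $x$ through $y$ leaves $L$.
- The Hilbert distance is $\frac12(F(x,y)+F(y,x))$. The Hilbert length of a convex curve is the supremum of the lengths of inscribed polygons.

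Let $d(x,y)=\max\{F(x,y),F(y,x)\}$. This is a metric with convex balls. Let $\|v\|_x=\max_\theta|\langle v,u_\theta\rangle|/\ell_\theta(x)$. This norm has unit ball $M_x$ and satisfies $H_x(v)\le\|v\|_x$. Directly from the definitions,
$$\|y-x\|_x\le1-e^{-r}\ \Longrightarrow\ d(x,y)\le r\ \Longrightarrow\ \|y-x\|_x\le e^r-1\ \text{ and }\ e^{-r}\le\frac{\|v\|_y}{\|v\|_x}\le e^r.\tag{3}$$

If $f(x)=\int e^{i\langle\xi,x\rangle}d\nu(\xi)$ for a finite complex measure $\nu$, write $\|f\|_B=|\nu|(\mathbb R^2)$. The next fact is standard.

**Proposition 2.** *The responses $\langle w,\phi(\cdot)\rangle$ with $\|w\|\le1$ are exactly the real functions $f$ with $\|f\|_B\le1$.*

*Proof.* By Bochner's theorem, $k$ is the Fourier transform of a symmetric probability measure $m$. The map $\phi(x)\mapsto e^{i\langle\cdot,x\rangle}$ extends to a linear isometry from the closed span of the $\phi(x)$ into $L^2(m)$. A response therefore has $d\nu=\bar w\,dm$ with $\|w\|_{L^2(m)}\le1$, and $|\nu|(\mathbb R^2)\le1$.

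Conversely, for real $f\neq0$ take $m=|\nu|/\|f\|_B$ and $\bar w=d\nu/dm$. Work in the real Hilbert space of Hermitian-symmetric functions in $L^2(m)$. Then $\|w\|=\|f\|_B$. ∎

**Definition 1.** A *test pair* consists of finite positive measures $\mu_+$ on $K$ and $\mu_-$ on $\mathbb R^2\setminus L$, of equal mass, such that
$$\Big|\int e^{i\langle\xi,x\rangle}d(\mu_+-\mu_-)(x)\Big|\le1\qquad\text{for all }\xi .$$
Let $S=S(K,L)$ be the supremum of the common mass over all test pairs. It is an affine invariant, and two point masses show that $S\ge1/2$.

**Proposition 3.** *In both settings of Theorem 1, the margin is at most $1/(2S)$.*

*Proof.* Let $\mu=\mu_+-\mu_-$ come from a test pair of mass $s$. If $f$ is real and $\|f\|_B\le1$, Fubini's theorem gives
$$s\Big(\inf_Kf-\sup_{\mathbb R^2\setminus L}f\Big)\le\int f\,d\mu\le1 .$$

In the second setting, $\int\langle w_p,\phi_{p+x}\rangle\,d\mu(x)\ge2\gamma s$ for every $p$, because the bias cancels. Integrate over $p$ in a large disc $\Omega$. Replacing $\phi$ by $\phi1_\Omega$ causes an error of at most $\int|\Omega\setminus(\Omega-x)|\,d|\mu|(x)=o(|\Omega|)$. By Plancherel's theorem, the resulting expression is at most $\|w1_\Omega\|_{L^2}\|\phi1_\Omega\|_{L^2}\le|\Omega|$. Hence $2\gamma s\le1$. ∎

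### B. Construction of a filter

In this subsection we prove $\gamma\gtrsim1/(1+P)$. Assume (2). The Hilbert norm of an intersection is at most the sum of the two norms, and $P(K,4\mathbb D)\le2\pi$. Shrinking $L$ can only decrease $\gamma$. We may therefore replace $L$ by $L\cap4\mathbb D$.

In any orthonormal coordinates, let $v(t)=(t,1)$ and
$$a(t)=h_K(v(t)),\quad b(t)=h_L(v(t)),\quad\eta=b-a>0,\quad\lambda(t,x)=b(t)-\langle x,v(t)\rangle .$$
The function $b$ is convex, $4$-Lipschitz and at least $1$. Where it is differentiable, define
$$\omega(t)=\max_{x\in K}|\partial_t\log\lambda(t,x)| .$$

**Lemma 1.** $\int_{-24}^{24}\omega(t)\,dt\le192+2P$.

*Proof.* At $x=0$ we have $|\partial_t\log\lambda|\le4$. For fixed $t$, the function $\partial_t\log\lambda$ is linear-fractional in $x$, so its extremes on $K$ occur on $\partial K$. Thus
$$\omega(t)\le4+\frac12\oint\big|\partial_s\partial_t\log\lambda(t,x(s))\big|\,ds .$$

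Now fix $s$. We have $\partial_s\log\lambda=-\langle x'(s),v(t)/\lambda(t,x(s))\rangle$. As $t$ increases, the point $v(t)/\lambda(t,x(s))$ moves monotonically along part of the boundary of the polar body $(L-x(s))^\circ$.

The variation of a linear functional around a convex curve is twice the length of its range. Here the range has length $1/s_++1/s_-$. Hence $\int|\partial_t\partial_s\log\lambda|\,dt\le4H_{x(s)}(x'(s))$. The two mixed derivatives agree almost everywhere by direct calculation, and Fubini's theorem completes the proof. ∎

For a closed dyadic subinterval $I$ of $[-8,8]$, let $E(I)=|I|\,b''(I)$, where $b''$ is a measure. Call $I$ *active* if $E(I)>\frac12\min_I\eta$. Dyadic subintervals of an inactive interval are inactive. Write $3I$ for the concentric interval of length $3|I|$.

**Lemma 2.** *There are $O(1+P)$ active intervals.*

*Proof.* Suppose that $3I\setminus I$ contains points $t^-$ to the left of $I$ and $t^+$ to its right, with $\omega(t^\pm)\le1/(6|I|)$. Let $t_0$ minimize $\eta$ on $I$, and choose $x\in K$ with $\lambda(t_0,x)=\eta(t_0)$. By convexity in $t$,
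$$\eta(t_0)\ge\lambda(t^\pm,x)-2|I|\,|\partial_t\lambda(t^\pm,x)|\ge\tfrac23\lambda(t^\pm,x).$$
Hence $|\partial_t\lambda(t^\pm,x)|\le\eta(t_0)/(4|I|)$. This gives $b''(I)\le\eta(t_0)/(2|I|)$, so $I$ is inactive.

For an active $I$, it follows that $\omega>1/(6|I|)$ on a subset of $3I$ of measure at least $|I|$. Almost every $t$ lies in at most three intervals $3I$ of each length. The number of active intervals is therefore at most
$$\int_{-24}^{24}\ \sum_{I:\ t\in3I,\ 1/|I|<6\omega(t)}\frac1{|I|}\,dt\le36\int_{-24}^{24}\omega\,dt .$$
Now apply Lemma 1. ∎

Let $\mathcal T$ consist of $[-8,8]$ and both halves of every active interval. Put $\beta(z)=z/(1+z)^2$ for $z\ge0$, and $\beta(z)=0$ for $z<0$. Since $\beta,\beta'\in L^2(\mathbb R)$, the Fourier transform of $\beta$ is integrable. For $I\in\mathcal T$ and each endpoint $t$ of $I$, define
$$\psi_{I,t}(y)=\beta\Big(\frac{\langle y,v(t)\rangle-a(t)}{\eta(t)+E(I)}\Big).$$
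These functions are nonnegative, vanish on $K$, and all have the same finite norm $\|\cdot\|_B$.

**Lemma 3.** *If $y\in4\mathbb D\setminus L$ makes an angle of at most $5^\circ$ with $(0,1)$, then $\sum_{I,t}\psi_{I,t}(y)\ge1/64$.*

*Proof.* Let $g(t)=\langle y,v(t)\rangle-b(t)$, which is concave. Every $u\ne0$ with $\langle y,u\rangle\ge h_L(u)$ makes an angle of at most $\arccos(1/4)<76^\circ$ with $y$. Since $\tan81^\circ<8$, the set $J=\{g\ge0\}$ is a compact interval in $(-8,8)$. Since $y\notin L$, we have $G=\max g>0$. The Green function formula on $J$ gives
$$G\le\int_J\operatorname{dist}(t,\partial J)\,b''(dt).$$

Consider the intervals of $\mathcal T$ that meet $J$ and either are inactive or satisfy $3I\subset J$. Let $\mathcal W$ be the maximal ones. They cover $J$. If $I\in\mathcal W$ has a parent $I'$, then $3I'\not\subset J$. Thus $\operatorname{dist}(t,\partial J)\le4|I|$ on $I\cap J$, and this also holds for the root. Therefore
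$$\sum_{I\in\mathcal W}E(I)\ge G/4.\tag{4}$$

We claim that each $I=[t_1,t_2]\in\mathcal W$ has an endpoint $t$ with
$$z:=\frac{g(t)+\eta(t)}{\eta(t)+E(I)}\ge\frac13 .$$

1. Suppose that $3I\subset J$. Concavity gives $g'(t_1-)\le g(t_1)/|I|$ and $g'(t_2+)\ge-g(t_2)/|I|$. Thus $E(I)\le g(t_1)+g(t_2)$, and one endpoint has $z\ge1/2$.
2. Suppose that $I$ is inactive. On $I$, the function $g$ exceeds its chord by at most $E(I)$, and it is nonnegative somewhere. One endpoint therefore has $g(t)\ge-E(I)\ge-\eta(t)/2$, which gives $z\ge1/3$.

For this endpoint,
$$\psi_{I,t}(y)=\beta(z)\ge\frac1{16z}\ge\frac1{16}\cdot\frac{\eta(t)+E(I)}{\eta(t)+G}\ge\frac1{16}\min\{1,E(I)/G\}.$$
Sum over $\mathcal W$ and use (4). ∎

Repeat the construction in 36 rotated coordinate systems, so that the sectors of Lemma 3 cover the plane. Fix a smooth function $0\le\chi\le1$ that equals $1$ on $2\mathbb D$ and vanishes outside $4\mathbb D$. Subtract from $\chi$ the sum of all the functions $64\psi_{I,t}$. The result $f$ satisfies
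$$f=1\text{ on }K,\qquad f\le0\text{ outside }L,\qquad\|f\|_B\lesssim1+P.\tag{5}$$

### C. Test measures on rational curves

In this subsection and the next, $K$ and $L$ are smooth and strictly convex. Let $x(\theta)\in\partial K$ be the point with outer normal $u_\theta$. Put $\delta(\theta)=\ell_\theta(x(\theta))=\min_K\ell_\theta$. For $\alpha<\alpha'\le\alpha+\pi$, the *weight* of the interval $[\alpha,\alpha']$ is
$$D(\alpha,\alpha')=\log\frac{\ell_{\alpha'}(x(\alpha))}{\delta(\alpha')} .$$
It is nonnegative, and it increases as $\alpha$ decreases to $\alpha'-\pi$.

**Lemma 4.** *Let $\theta_0<\dots<\theta_n\le\theta_0+\pi$, and suppose that $D_k=D(\theta_{k-1},\theta_k)\ge1$ for $1\le k\le n$. Then $\sum_kD_k\lesssim S$.*

*Proof.* Put $x_k=x(\theta_k)$ and $e_k=x_k-x_{k-1}$. Each $e_k$ is a positive multiple of $\tau_{\vartheta_k}$ for some $\vartheta_k\in(\theta_{k-1},\theta_k)$.

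Choose independent variables $\Delta_k$, uniform on $[D_k-\frac12,D_k]$. Let $t_1<\dots<t_{n+1}$ satisfy $t_{k+1}-t_k=\Delta_k$. The origin of time will not matter. With $\sigma(\zeta)=1/(1+e^{-\zeta})$, define
$$z(\zeta)=x_0+\sum_{j=1}^ne_j\,\sigma(\zeta-t_j).$$
This is a rational function of $e^\zeta$. Away from its poles, it is real on the lines $\operatorname{Im}\zeta=0$ and $\operatorname{Im}\zeta=\pi$.

*Step 1: the two arcs avoid the ignored band.* For real $t$, the numbers $\sigma(t-t_j)$ lie in $(0,1)$ and decrease in $j$. Thus $z(t)$ is a convex combination of $x_0,\dots,x_n$, and $z(t)\in K$.

For $t\in(t_k,t_{k+1})$,
$$z(t+i\pi)-x_k=\sum_{j\le k}\frac{e_j}{e^{t-t_j}-1}-\sum_{k<j\le n}\frac{e_j}{e^{t_j-t}-1}.$$
The number $\langle e_j,u_{\theta_k}\rangle=|e_j|\sin(\theta_k-\vartheta_j)$ is nonnegative for $j\le k$ and nonpositive for $j>k$. Every term therefore makes a nonnegative contribution in the direction $u_{\theta_k}$. Keeping only $j=k$ gives
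$$\langle z(t+i\pi)-x_k,u_{\theta_k}\rangle\ge\frac{\delta(\theta_k)(e^{D_k}-1)}{e^{t-t_k}-1}>\delta(\theta_k).$$
Hence $z(t+i\pi)\notin L$.

Let $\mu_+$ and $\mu_-$ be the expected images of Lebesgue measure on $[t_1,t_{n+1}]$ under $z(t)$ and $z(t+i\pi)$. Their common mass is at least $\frac12\sum_kD_k$. It remains to bound
$$\mathbb E\int_{t_1}^{t_{n+1}}\Big(e^{i\langle\xi,z(t)\rangle}-e^{i\langle\xi,z(t+i\pi)\rangle}\Big)dt\tag{6}$$
by an absolute constant. Dividing $\mu_\pm$ by that constant then gives a test pair.

*Step 2: splitting the phase.* The angles $\vartheta_j$ increase within an open interval of length $\pi$. Hence $c_j=\langle\xi,e_j\rangle$ changes sign at most once. After replacing $\xi$ by $-\xi$ if necessary, there is $m\in\{1,\dots,n\}$ with $c_j\ge0$ for $j\le m$ and $c_j\le0$ for $j>m$.

Condition on all increments except $\Delta=\Delta_m$, and take $t_m=0$. Then $t_j=-p_j$ for $j\le m$ and $t_j=\Delta+p_j$ for $j>m$, with fixed $p_j\ge0$. We have
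$$\langle\xi,z(\zeta)\rangle=\langle\xi,x_m\rangle-U(\zeta)-V(\Delta-\zeta),$$
where
$$U(\zeta)=\sum_{j\le m}\frac{|c_j|}{1+e^{\zeta+p_j}},\qquad V(\zeta)=\sum_{m<j\le n}\frac{|c_j|}{1+e^{\zeta+p_j}} .$$

Split the range of integration into three parts:

- the left part, where $t\in[-p_1,\,D_m/2-1]$;
- the right part, where $t=\Delta-t'$ with $t'\in[-p_{n+1},\,D_m/2-1]$;
- a remainder of length at most $2$.

Either of the first two parts may be empty. The remainder contributes at most $4$. Since $U$ and $V$ have period $2\pi i$, the right part has the same form as the left part with $U$ and $V$ exchanged. It suffices to treat the left part, whose range does not depend on $\Delta$.

*Step 3: averaging.* On the left part, $r=\Delta-t\ge1$. On the two arcs, $V(\Delta-\zeta)$ takes the real values
$$V_\pm(r)=\sum_{m<j\le n}\frac{|c_j|}{1\pm e^{r+p_j}} .$$
Put $\Lambda(t)=e^{t-D_m}\sum_{m<j\le n}|c_j|e^{-p_j}$. For $s>0$, both functions $e^s/(1\pm e^s)^2$ are decreasing and at least $e^{-s}/4$. Consequently $V_\pm'$ is monotone, and throughout the range of $\Delta$,
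$$|V_\pm'(r)|\ge\Lambda(t)/4,\qquad|V_\pm(r)|\le3\Lambda(t).\tag{7}$$

Van der Corput's first-derivative estimate [19] states that $|\int_Ie^{i\Phi}|\le3/\kappa$ if $\Phi'$ is monotone and $|\Phi'|\ge\kappa$ on the interval $I$. It gives
$$\big|\mathbb E_\Delta\,e^{-iV_\pm(\Delta-t)}\big|\le24/\Lambda(t).$$
The factor $e^{-iU}$ has modulus one and does not depend on $\Delta$. Since $\Lambda$ is a constant multiple of $e^t$, the times with $\Lambda\ge1$ contribute at most $48$ to (6).

*Step 4: contour integration.* The remaining times of the left part form an interval $I$ on which $\Lambda<1$. By (7), deleting $V$ from both phases changes the integral by at most $6\int_I\Lambda\le6$. Up to a unimodular factor, what remains is
$$\int_I\big(e^{-iU(t)}-e^{-iU(t+i\pi)}\big)\,dt .$$

In the strip $0\le\operatorname{Im}\zeta<\pi$, the function $U$ is holomorphic and $\operatorname{Im}U\le0$. Thus $|e^{-iU}|\le1$ there. Apply Cauchy's theorem to the rectangle with base $I$ and height $h<\pi$. Let $h\uparrow\pi$ and use dominated convergence. The two vertical sides contribute at most $2\pi$. This bounds (6). ∎

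### D. From the perimeter to test measures

Assume (2). We record two consequences of Lemma 4.

**(a)** *Consider intervals with disjoint interiors in a window of length $2\pi$. If each has length at most $\pi$ and weight at least $1$, their total weight is $O(S)$.*

Indeed, at most one interval contains the midpoint of the window in its interior, and Lemma 4 applies to it alone. In each half of the window, extend every interval except the first leftward to its predecessor. This can only increase the weights, and Lemma 4 applies.

**(b)** *For every $\theta$, $\log(1+4/\delta(\theta))\lesssim S$. In particular, every weight is $O(S)$.*

Indeed, every width of $K$ lies in $[2,4]$. Hence $\log(1+4/\delta(\theta))\le2D(\theta-\pi,\theta)$. This weight is either less than $1\le2S$ or bounded by Lemma 4.

The forward tangent ray $x(\theta)+s\tau_\theta$, $s>0$, leaves $L$ at one point. Let $N(\theta)\in(\theta,\theta+\pi)$ be the angle of the outer normal of $L$ there. Distinct forward tangent rays of $K$ are disjoint. Their exit points therefore move monotonically around $\partial L$, and $N$ is nondecreasing.

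Call $[\theta,\theta']$ a *forward step* if $F(x(\theta),x(\theta'))=1$.

**Lemma 5.** *Suppose that $[\alpha,N(\alpha)]$ contains $r$ forward steps with disjoint interiors. Then $r\lesssim S$. If also $N(N(\alpha))\le\alpha+\pi$, then*
$$r\le D(\alpha,N(\alpha))+D(\alpha,N(N(\alpha))).\tag{8}$$

*Proof.* First take any $\alpha'\in(\alpha,N(\alpha)]$. Put $x=x(\alpha)$ and $x'=x(\alpha')$, and let $q$ be the intersection of the tangents at these points. Then $q-x$ and $x'-q$ are positive multiples of $\tau_\alpha$ and $\tau_{\alpha'}$.

Since $\sin(N(\alpha)-\alpha')\ge0$, we have $\ell_{N(\alpha)}(q)\ge\ell_{N(\alpha)}(x')\ge\delta(N(\alpha))>0$. Thus $q$ precedes the exit point of the forward ray from $x$, and $q\in\operatorname{int}L$. Moreover,
$$F(x,q)\le D(\alpha,N(\alpha)),\qquad F(q,x')=\log\frac{\ell_{N(\alpha')}(q)}{\ell_{N(\alpha')}(x')}.\tag{9}$$

Every polygonal path inscribed in the arc from $x$ to $x'$ has Funk length at most $F(x,q)+F(q,x')$. To see this, prolong its first side until it meets $[q,x']$, apply the triangle inequality, and use induction on the number of sides. Hence $F(x,q)+F(q,x')$ bounds the number of our steps contained in $[\alpha,\alpha']$.

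Take $\alpha'=N(\alpha)$. If $N(\alpha')\le\alpha+\pi$, then $\ell_{N(\alpha')}(q)\le\ell_{N(\alpha')}(x)$, and (9) gives (8).

In general, bisect $[\alpha,N(\alpha)]$, losing at most one step. Since $N$ is nondecreasing, the first part of the proof applies to each half. The angle at $q$ is now at least $\pi/2$, so $|q-x'|\le|x-x'|\le4$. Both terms in (9) are then $O(S)$ by (b). ∎

**Lemma 6.** *If $[\theta,\theta']$ is a forward step and $N(\theta')\le\theta+\pi$, then $D(\theta,\theta'')\ge1$ for some $\theta''\in(\theta,N(\theta')]$.*

*Proof.* Let $y$ be the point where the ray from $x(\theta)$ through $x(\theta')$ leaves $L$. The function $\vartheta\mapsto\langle y,u_\vartheta\rangle-h_K(u_\vartheta)$ is negative at $\theta$ and positive at $\theta'$.

At its last zero $\vartheta$ in $[\theta,\theta']$, its derivative $\langle y-x(\vartheta),\tau_\vartheta\rangle$ is nonnegative. So $y$ lies on the forward tangent ray at $x(\vartheta)$. The normal angle of $L$ at $y$ is therefore $\theta''=N(\vartheta)\le N(\theta')$. Finally,
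$$D(\theta,\theta'')\ge\log\frac{\ell_{\theta''}(x(\theta))}{\ell_{\theta''}(x(\theta'))}=F(x(\theta),x(\theta'))=1 .\qquad∎$$

**Lemma 7.** $1+P\lesssim S$.

*Proof.* Walk once around $\partial K$. End the current arc when the distance $d$ from its starting point first equals $1$. This produces $n$ complete arcs and at most one leftover arc.

By (3), an arc starting at $x$ lies in $x+(e-1)M_x$. Perimeter in a normed plane is monotone under inclusion of convex sets, and the unit circle has length at most $8$ in its own norm [20]. By (3) again, each arc has Hilbert length at most $8e(e-1)<40$. Thus $P\le40(n+1)$.

Each complete arc has Funk distance $1$ between its endpoints in at least one direction. After a reflection if necessary, at least $n/2$ of the arcs are forward steps. It remains to show that there are $O(S)$ such steps.

Group them into blocks as follows. Take the first unused step, and let $\alpha$ be its right endpoint. Its block consists of this step and all later steps that end by $N(\alpha)$. Let $\alpha_1<\alpha_2<\cdots$ be the values of $\alpha$ for the successive blocks. Then
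$$\alpha_{s+1}>N(\alpha_s),\qquad\alpha_{s+2}>N(N(\alpha_s)).$$
For $s>1$, the first step of block $s$ starts no earlier than $\alpha_{s-1}$.

Call block $s$ *regular* if its span $[\alpha_{s-1},\alpha_{s+2}]$ is defined and has length at most $\pi$. The spans have total length at most $6\pi$, so at most nine blocks are not regular. By Lemma 5, each of these has $O(S)$ steps.

The span of a regular block with $r$ steps contains an interval of weight at least $\max\{1,r/3\}$. For $r\le2$, this follows from Lemma 6 applied to the first step. For $r\ge3$, apply (8) to the other $r-1$ steps to obtain weight at least $(r-1)/2$.

Spans whose indices are congruent modulo $3$ have disjoint interiors. Three applications of (a) show that the regular blocks contain $O(S)$ steps in total. ∎

**Proof of Theorem 1.** Proposition 2 and (5) give $\gamma\gtrsim1/(1+P)$.

For the converse, choose smooth strictly convex bodies $K'\subset K$ and $L'\supset L$ that are close to $K$ and $L$. Hilbert distances vary continuously with the points and the domain. Since $P$ is a supremum over inscribed polygons, we can arrange that $P(K',L')\ge P(K,L)/2$.

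Every test pair for $(K',L')$ is a test pair for $(K,L)$. Lemma 7 therefore gives $S(K,L)\gtrsim1+P(K,L)$. Proposition 3 proves both upper bounds. ∎

**Proof of Corollary 1.** Under (2), we have $K+2\varepsilon\mathbb D\subset L\cap4\mathbb D$. Hence $\eta\ge2\varepsilon$ in Appendix B. Since $b''(\mathbb R)\le8$, the number of active intervals of generation $k$ is $O(\min\{2^k,2^{-k}/\varepsilon\})$. The sum over $k$ is $O(\varepsilon^{-1/2})$, so the function in (5) has norm $O(\varepsilon^{-1/2})$.

For the upper bound, let $x$ and $y$ minimize and maximize $\langle\cdot,u_0\rangle$ on $K$. Then $P\ge F(x,y)\ge\log(\ell_0(x)/\ell_0(y))=\log(1+1/\varepsilon)$, and Theorem 1 applies. Sharpness follows from Section IV-A. ∎

### E. Regression filters

**Proof of Theorem 2.** By Proposition 2, $R$ is the infimum of $\|f\|_B$ over confidence maps $f$. Theorem 1 gives $R\ge1/(2\gamma)\gtrsim1+P$.

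*The area is necessary.* Let $f$ be a confidence map of finite norm, and put $\hat f(\xi)=\int f(x)e^{-i\langle\xi,x\rangle}dx$. Then $\int|\hat f|=4\pi^2\|f\|_B$. For $\kappa,s>0$,
$$\int_0^\infty\rho\,e^{-\kappa\rho}e^{i\rho(h_L(u_\theta)+s)}\hat f(\rho u_\theta)\,d\rho=\int_L\frac{f(x)\,dx}{(\kappa-i(\ell_\theta(x)+s))^2}.$$
Let $\kappa\downarrow0$ by dominated convergence on the right. Then let $s\downarrow0$ by monotone convergence, using $f\ge0$. We obtain
$$\int_Lf\,\ell_\theta^{-2}\,dx\le\int_0^\infty|\hat f(\rho u_\theta)|\,\rho\,d\rho .$$
The polar body $Z_x=(L-x)^\circ$ has area $\frac12\int_0^{2\pi}\ell_\theta(x)^{-2}d\theta$. Integration in $\theta$ therefore gives $\int_K|Z_x|\,dx\le2\pi^2\|f\|_B$.

We have $M_x^\circ\subset Z_x-Z_x$. The planar Rogers–Shephard and Mahler inequalities [21] give $|Z_x-Z_x|\le6|Z_x|$ and $|M_x||M_x^\circ|\ge8$. Hence $|Z_x|\ge1/|M_x|$, and $A\lesssim R$.

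*Perimeter and area suffice.* Choose a maximal set $x_1,\dots,x_n\in K$ with pairwise distances $d\ge1/4$. By (3), the sets $x_j+\frac13M_{x_j}$ cover $K$.

For a symmetric convex body $M$, the function $|M/3|^{-1}\,1_{2M/3}*1_{M/3}$ is nonnegative, equals $1$ on $M/3$, and vanishes outside $M$. By the Cauchy–Schwarz inequality and Plancherel's theorem, its norm $\|\cdot\|_B$ is at most $2$. Summing translates of these functions gives $R\le2n$.

Assume $n\ge2$. The open $d$-balls of radius $1/8$ about the $x_j$ are disjoint. For each $j$ there are two cases.

1. The ball of radius $1/16$ about $x_j$ lies in $K$. By (3), it contributes at least an absolute constant to $A$.
2. That ball meets $\partial K$. The ball of radius $1/8$ is convex and omits the other points, so it cannot contain all of $\partial K$. It therefore contains a piece of $\partial K$ of Hilbert length at least $1/32$.

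Thus $n\lesssim1+P+A$. ∎

### F. Pixel grids

**Proof of Proposition 1.** On $\mathbb Z_n^2$, Proposition 2 holds with the sum of the absolute Fourier coefficients as the norm. An optimal response $f$ exists by compactness. It is realized with the linear kernel by a unit-norm real image whose power spectrum is proportional to $|\hat f|$.

Fix a smooth function $\chi\ge0$ that equals $1$ on $[-\frac14,\frac14]^2$ and is supported in $(-\frac12,\frac12)^2$.

For the lower bound, multiply the function in (5) by $\chi(x/n)$, periodize it, and restrict it to the grid. The required inequalities are preserved. The periodization of $\chi(x/n)e^{i\langle\xi,x\rangle}$ has Fourier coefficients $\hat\chi(2\pi k-n\xi)$, $k\in\mathbb Z^2$. Their absolute sum is bounded uniformly in $\xi$, so the norm grows by at most an absolute factor.

For the upper bound, add the best bias to an optimal grid response. The result has norm at most $2$. It is at least $\gamma_n$ on positive shifts and at most $-\gamma_n$ on negative shifts.

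Extend this function periodically and interpolate it bilinearly. The interpolant of a character has nonnegative Fourier coefficients with sum $1$, so the norm does not increase. After multiplication by $\chi(x/n)$, we have a function of bounded norm that is at least $\gamma_n$ on $K^-$ and nonpositive outside $L+Q$. Theorem 1 completes the proof. ∎
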